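\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{test}{Test Procedure}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}[1]{\|#1\|_{\mathrm{HS}}}

\title{\textbf{Multiple Testing without Weak Dependence:\\ A Correlation Dichotomy and Mixed Poisson Limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
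\maketitle

\begin{abstract}
We consider simultaneous tests of Normal means with an arbitrary correlation matrix, at cutoffs of Bonferroni order. We prove that any two falsely rejected statistics have correlation close to $0$ or close to $1$, with probability tending to one uniformly over all correlation matrices. It follows that every subsequential limit of the extremal process is a Cox cluster process. If the correlations are bounded away from one, every limit law of the number of false rejections is mixed Poisson. No stationarity, sparsity or decay of correlation is assumed. As an application, we find the exact worst-case limit of the generalized family-wise error rate for each fixed $k$, for one-sided and both-sided tests.
\end{abstract}

\section{Introduction}

The error rates of a multiple testing procedure are governed by the law of its number of false rejections, and under dependence this law is rarely available. For Gaussian statistics, \citet{DattaDey} show that it is asymptotically Poisson when the correlations are bounded away from one in absolute value and are $o(1/\log m)$ at lag $m$. They deduce that the \v{S}id\'ak procedure and an adjusted Bonferroni procedure have asymptotically exact family-wise error rate (FWER), and they compute the limiting $k$-FWER of the procedure of \citet{LR}. At the other extreme, the Bonferroni FWER tends to zero when all correlations exceed a positive constant \citep{DB23}. Most correlation matrices belong to neither class. It is natural to ask what the false rejections can look like when nothing is assumed.

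Extreme value theory answers this question in particular settings. Poisson limits hold under conditions of the type introduced by \citet{Berman}; see \citet{Husler} and \citet{LLR}. Stationary correlations of exact order $1/\log m$ give a Poisson limit with a lognormal random rate \citep{MY,LLR}. Correlations approaching one give clusters \citep{HHR}. \citet{Heiny} obtain the Gumbel law for a structured field with many correlations near $1/2$, by a truncation argument designed for that field. Section 17 of the preprint \citet{noise} recovers the extremal point process of a Gaussian family from a hypothesis on its maximum. For unrestricted matrices there are inequalities for the FWER \citep{Sidak,Mulgund}, but these do not describe the law of the count.

This work shows that random rates and clusters of almost identical statistics are the only departures from the Poisson law that can occur. The main result, Theorem \ref{thm:dich}, says that two statistics with intermediate correlation do not both exceed a Bonferroni cutoff, however many such pairs there are. Dichotomies of this kind are known for the extremes of branching Brownian motion \citep{ABK} and of the planar Gaussian free field \citep{DZ}, where the proofs use the branching or Markov structure. Ours holds for every correlation matrix. To pass from the dichotomy to a Cox limit we follow the resampling idea of \citet{BL}, which builds on \citet{Liggett}; a resampling step also appears in \citet{noise}.

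Section \ref{sec2} fixes the notation. Section \ref{sec3} states the dichotomy and the limit theorem. Section \ref{sec4} applies them to $k$-FWER control, and Section \ref{sec5} treats both-sided tests. Section \ref{sec6} gives examples, and Section \ref{sec7} lists open questions. The appendix contains the proofs.

\section{Preliminaries}\label{sec2}

Let $\phi$ and $\Phi$ be the standard Normal density and distribution function, and let $Z\sim N(0,1)$. We observe a Gaussian vector $(X_1,\dots,X_n)$ with means $\mu_i$, unit variances and correlation matrix $\Sigma_n=(\rho_{ij})$. The matrix may be singular, and the models for different $n$ need not be related. Until Section \ref{sec5}, we test
\[
H_{0i}:\mu_i=0\quad\text{against}\quad H_{1i}:\mu_i>0,\qquad i=1,\dots,n.
\]
The set $\mathcal I_0$ of true nulls is arbitrary. For fixed $\tau>0$, put
\[
c_n(\tau)=\Phi^{-1}(1-\tau/n),\qquad
\mathcal R_n(\tau)=\{i\in\mathcal I_0:X_i>c_n(\tau)\},\qquad V_n(\tau)=|\mathcal R_n(\tau)|.
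\]
The $k$-FWER is $\PP(V_n(\tau)\ge k)$, and the FWER is the case $k=1$. The adjusted Bonferroni procedure uses $\tau=-\log(1-\alpha)$, and the Lehmann--Romano procedure uses $\tau=k\alpha$.

Write $u=c_n(1)\sim\sqrt{2\log n}$ and $x_i=u(X_i-u)$ for $i\in\mathcal I_0$. On this scale the cutoff $c_n(\tau)$ becomes $-\log\tau+o(1)$. Each $x_i$ has density $u^{-1}\phi(u)e^{-x-x^2/(2u^2)}$, so
\begin{equation}\label{eq:intensity}
\sum_{i\in\mathcal I_0}\PP(x_i\in dx)\le(1+o(1))\,e^{-x}\,dx\quad\text{uniformly on }\RR .
\end{equation}

Fix $\gamma\in(0,1)$, and let $\mathcal C_n(\gamma)$ be the class of correlation matrices with $\rho_{ij}\le\gamma$ for $i\ne j$. To describe matrices outside this class, we group highly correlated nulls. Call $i\in\mathcal I_0$ a \emph{lead} if $x_i$ is the largest of the values $x_j$ with $j\in\mathcal I_0$ and $\rho_{ij}>\gamma$, ties being broken by index. Its \emph{profile} $\kappa^i$ lists the differences $x_i-x_j$ for these $j$ in increasing order, followed by infinitely many entries $\infty$. Profiles lie in
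\[
\KK=\{\kappa=(\kappa_1,\kappa_2,\dots):0=\kappa_1\le\kappa_2\le\dots\le\infty\},
\]
which is compact in the product topology. The \emph{extremal process} is
\[
\Xi_n=\sum_{i\text{ a lead}}\delta_{(x_i,\kappa^i)},
\]
viewed on $(-\infty,\infty]\times\KK$ with the vague topology. If $\Sigma_n\in\mathcal C_n(\gamma)$, every null index is a lead, with profile $(0,\infty,\infty,\dots)$.

\section{Main Results}\label{sec3}

\begin{theorem}[Correlation dichotomy]\label{thm:dich}
For every $\tau>0$ and $\varepsilon\in(0,1/2)$,
\[
\lim_{n\to\infty}\ \inf_{\mu,\,\Sigma_n}\
\PP\Big(|\rho_{ij}|<\varepsilon\ \text{ or }\ \rho_{ij}>1-\varepsilon\ \text{ for all } i,j\in\mathcal R_n(\tau)\Big)=1,
\]
where the infimum is over all mean vectors and all correlation matrices.
\end{theorem}

A union bound cannot give this result. A pair with correlation $\rho\in(0,1)$ is rejected with probability $n^{-2/(1+\rho)+o(1)}$, and there may be of order $n^2$ such pairs. The theorem also fails if $\tau$ is allowed to grow like $\sqrt{\log n}$; see Example \ref{ex:sharp}.

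The proof is by contradiction. If intermediate pairs occur, then on a substantial set of indices every low statistic has a much higher neighbour with intermediate correlation. Moving from neighbour to neighbour leads from a typical statistic to an extreme one, and the moves can be chosen so that some correlation with the starting point survives. This forces the extremes to decorrelate slowly when the Gaussian vector is gradually resampled. The decorrelation is so slow that a bounded function would have infinite variance.

\begin{theorem}[Limit of the false rejections]\label{thm:cox}
Every sequence of models has a subsequence along which $\Xi_n$ converges in distribution to a point process $\Xi$ of the following form. There is a finite random measure $\Lambda$ on $\KK$ such that, given $\Lambda$, the process $\Xi$ is Poisson with intensity $e^{-x}dx\otimes\Lambda(d\kappa)$. Put
\[
W=\Lambda(\KK),\qquad W_m=\int(e^{-\kappa_m}-e^{-\kappa_{m+1}})\,\Lambda(d\kappa),\quad m\ge1 .
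\]
\begin{enumerate}
\item[(a)] We have $W=\sum_mW_m$ and $\EE\sum_m mW_m\le1$. For every $\tau>0$,
\[
V_n(\tau)\xrightarrow{\ d\ }\sum_{m\ge1}mN_m,
\]
where, given $\Lambda$, the $N_m$ are independent Poisson variables with means $\tau W_m$. The number of falsely rejected leads converges in distribution to $\sum_mN_m$.
\item[(b)] Either $W=0$ almost surely, or $W$ has the law of $e^{\psi(Z)}$ for a convex nondecreasing function $\psi:\RR\to\RR$.
\end{enumerate}
\end{theorem}

On $\mathcal C_n(\gamma)$ we have $W_m=0$ for $m\ge2$. This tells us what becomes of the Poisson limit of \citet{DattaDey} when their decay condition is deleted.

\begin{corollary}\label{cor:mixed}
Let $\Sigma_n\in\mathcal C_n(\gamma)$. Along the subsequence of Theorem \ref{thm:cox}, for all $\tau>0$ and $k\ge1$,
\[
\PP(V_n(\tau)\ge k)\longrightarrow1-\EE\Big[e^{-\tau W}\sum_{m=0}^{k-1}\frac{(\tau W)^m}{m!}\Big].
\]
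If $\PP(V_n(\tau)=0)\to F(\tau)$ for all $\tau>0$ along the full sequence, then along the full sequence
\[
\PP(V_n(\tau)=m)\longrightarrow\frac{(-\tau)^m}{m!}F^{(m)}(\tau),\qquad m\ge0 .
\]
\end{corollary}

The second assertion holds because $F$ is then the Laplace transform of every subsequential $W$. Thus the limiting FWER, as a function of the cutoff, determines every limiting $k$-FWER.

\begin{remark}
For arbitrary $\Sigma_n$, suppose that the adjusted Bonferroni procedure is asymptotically exact at one level $\alpha$. Then $\EE e^{-\tau W}=e^{-\tau}$ for one $\tau$. Since $\EE W\le 1$, strict convexity gives $W=1$, and part (a) then gives $W_1=1$. So $V_n(\tau)$ has a Poisson$(\tau)$ limit for every $\tau$. This special case is close to Theorem 17.1 of \citet{noise}.
\end{remark}

\section{Error Control and Power}\label{sec4}

Let $H_k(\lambda)=\PP(\mathrm{Poisson}(\lambda)\ge k)$ and define
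\begin{equation}\label{eq:Psi}
\Psi_k(\tau)=\max_{\sigma\ge0}\ \EE\,H_k\big(\tau e^{\sigma Z-\sigma^2/2}\big).
\end{equation}
The maximum is attained, because the expectation is continuous in $\sigma$ and vanishes as $\sigma\to\infty$. The function $\Psi_k$ is Lipschitz and increases strictly from $0$ to $1$. For $\alpha\in(0,1)$, let $\tau_k(\alpha)$ solve $\Psi_k(\tau)=\alpha$.

\begin{test}\label{test:one}
Reject $H_{0i}$ when $X_i>\Phi^{-1}(1-\tau_k(\alpha)/n)$.
\end{test}

\begin{theorem}\label{thm:worst}
For every fixed $k\ge1$, $\tau>0$ and $\gamma\in(0,1)$,
\[
\lim_{n\to\infty}\ \sup_{\mu,\ \Sigma_n\in\mathcal C_n(\gamma)}\PP(V_n(\tau)\ge k)=\Psi_k(\tau).
\]
The limit is attained under the global null by the common correlation $\sigma^2/u^2$, where $\sigma$ is a maximizer in \eqref{eq:Psi}. If only falsely rejected leads are counted, the same limit holds with the supremum over all correlation matrices.
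\end{theorem}

Hence the worst-case $k$-FWER of Test Procedure \ref{test:one} over $\mathcal C_n(\gamma)$ tends to exactly $\alpha$, and the constant $\tau_k(\alpha)$ cannot be increased. For $k=1$, Jensen's inequality gives $\Psi_1(\tau)=1-e^{-\tau}$. We then recover the adjusted Bonferroni procedure, whose asymptotic validity also follows from \citet{Mulgund}. For $k\ge2$ and $\tau<k-1$, independence is not least favourable: the expectation in \eqref{eq:Psi} is $H_k(\tau)+\sigma^2\tau^2H_k''(\tau)/2+o(\sigma^2)$, and $H_k''(\tau)>0$.

\begin{proposition}\label{prop:gain}
Let $k\ge2$. Then $\tau_k(\alpha)\ge C_k\alpha$, where $C_k=\inf_{\lambda>0}\lambda/H_k(\lambda)\ge k$. Moreover,
\[
\tau_k(\alpha)\sim2(k-1)\,\alpha\sqrt{\pi\log(1/\alpha)}\qquad\text{as }\alpha\to0 .
\]
\end{proposition}

For instance, $C_2\approx3.35$ and $C_3\approx5.15$. Test Procedure \ref{test:one} rejects every hypothesis that the single-step Lehmann--Romano procedure rejects, so it is at least as powerful. The ratio of the two $p$-value cutoffs is unbounded as $\alpha\to0$. The Lehmann--Romano guarantee, however, holds for finite $n$ and without Normality.

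\section{Extension to Both-sided Testing}\label{sec5}

For the alternatives $H_{1i}:\mu_i\ne0$, put
\[
\mathcal R_n^{BS}(\tau)=\{i\in\mathcal I_0:|X_i|>c_{2n}(\tau)\},\qquad V_n^{BS}(\tau)=|\mathcal R_n^{BS}(\tau)|.
\]
Let $\mathcal C_n^{BS}(\gamma)$ be the class of correlation matrices with $|\rho_{ij}|\le\gamma$ for $i\ne j$.

\begin{test}\label{test:two}
Reject $H_{0i}$ when $|X_i|>\Phi^{-1}(1-\tau_k(\alpha)/(2n))$.
\end{test}

\begin{theorem}\label{thm:bs}
Theorem \ref{thm:dich} holds for $\mathcal R_n^{BS}(\tau)$, with $|\rho_{ij}|>1-\varepsilon$ in place of $\rho_{ij}>1-\varepsilon$. The subsequential limit laws of $V_n^{BS}(\tau)$ have the form given in Theorem \ref{thm:cox}, and Corollary \ref{cor:mixed} holds for $V_n^{BS}(\tau)$ on $\mathcal C_n^{BS}(\gamma)$. Finally,
\[
\lim_{n\to\infty}\ \sup_{\mu,\ \Sigma_n\in\mathcal C_n^{BS}(\gamma)}\PP(V_n^{BS}(\tau)\ge k)=\Psi_k(\tau).
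\]
\end{theorem}

\section{Examples}\label{sec6}

All the examples are under the global null.

\begin{example}[Weak factors]\label{ex:factor}
Let $\mathbf Z$ be standard Gaussian in $\RR^d$, and let
\[
X_i=u^{-1}\ip{a_i}{\mathbf Z}+\sqrt{1-|a_i|^2/u^2}\ \epsilon_i,
\]
with independent standard Normal $\epsilon_i$. Suppose that the $a_i$ are bounded and that their empirical distribution converges to $\nu$. By Mills' ratio, uniformly in $i$,
\[
n\,\PP(X_i>c_n(\tau)\mid\mathbf Z)=\tau e^{\ip{a_i}{\mathbf Z}-|a_i|^2/2}+o(1).
\]
The $X_i$ are conditionally independent, so $V_n(\tau)$ has a mixed Poisson limit with
\[
W=\int e^{\ip{a}{\mathbf Z}-|a|^2/2}\,\nu(da).
\]
The common correlation $\sigma^2/u^2$ gives $W=e^{\sigma Z-\sigma^2/2}$, the rate found by \citet{MY}. For both-sided tests, $e^{\ip{a}{\mathbf Z}}$ is replaced by $\cosh\ip{a}{\mathbf Z}$.
\end{example}

\begin{example}[Duplicates]
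Repeat each of $n/k$ independent statistics $k\ge2$ times. Then $W=W_k=1/k$, and the $k$-FWER tends to $1-e^{-\tau/k}$. By Proposition \ref{prop:gain}, this exceeds $\Psi_k(\tau)$ for small $\tau$. So the bound $\gamma<1$ cannot be dropped from the first assertion of Theorem \ref{thm:worst}.
\end{example}

\begin{example}[A slightly lower cutoff]\label{ex:sharp}
Let $n=m^2$ and $X_{ab}=(\xi_a+\xi_b')/\sqrt2$ for $1\le a,b\le m$, with independent standard Normal $\xi_a,\xi'_b$. The cutoff $\sqrt2\,c_m(1)$ equals $c_n(\tau_n)$ with $\tau_n\sim\sqrt{\pi\log n}$. With limiting probability $(1-2/e)(1-1/e)$, at least two of the $\xi_a$ and at least one of the $\xi'_b$ exceed $c_m(1)$. Two rejected statistics then have correlation $1/2$. Thus Theorem \ref{thm:dich} fails after the cutoff is lowered by only $O(\log\log n/\sqrt{\log n})$. This field is a bipartite version of the boundary case in \citet{Heiny}.
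\end{example}

\section{Concluding Remarks}\label{sec7}

At Bonferroni cutoffs, Gaussian dependence acts on the false rejections through a random rate and through clusters of almost identical statistics. Weak dependence conditions are one way of excluding both effects. The Cox structure itself needs no such condition.

Several questions remain. Our proof gives no rate of convergence, and we make no finite-sample claim for Test Procedures \ref{test:one} and \ref{test:two}. We do not know how fast $\tau$ may grow in Theorem \ref{thm:dich}. Nor do we know whether Corollary \ref{cor:mixed} holds for every sequence $\gamma_n$ with $(1-\gamma_n)\log n\to\infty$, which would match the clustering scale of \citet{HHR}.

\appendix
\section*{Appendix}

\section{Proofs of the results in Section \ref{sec3}}

Only the true nulls matter. We write them as $X_i=\ip{v_i}{g}$, where the $v_i$ are unit vectors and $g$ is a standard Gaussian vector. The Hilbert--Schmidt norm of a matrix is $\HS{A}$. No constant below depends on the dimension or on the number of indices. We use three known facts.

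\begin{enumerate}
\item[(F1)] If $f$ is convex, then $x\mapsto\Phi^{-1}(\PP(f(g)\le x))$ is concave \citep{Ehrhard}.
\item[(F2)] Let $g_r=rg+\sqrt{1-r^2}\,g'$, with $g'$ an independent copy of $g$. If $F$ is smooth with bounded gradient, then
\[
\operatorname{Var}F(g)=\int_0^1\EE\ip{\nabla F(g)}{\nabla F(g_r)}\,dr,
\]
and the integrand is nonnegative \citep{Chatterjee}. Indeed, it equals $\sum_{m\ge1}mr^{m-1}\EE F_m^2$, where $F_m$ is the $m$-th Hermite component of $F(g)$.
\item[(F3)] If $(X,Y)$ is standard bivariate Normal with correlation at most $-\delta$, where $0\le\delta<1$, then for $c>0$,
\[
\PP(X\ge c,\,Y\ge c)\le\min\big\{(1-\Phi(c))^2,\ e^{-c^2/(1-\delta)}\big\}.
\]
The first bound is due to \citet{Slepian}. The second is the tail bound for $X+Y$.
\end{enumerate}

\subsection{Two lemmas on concentrated maxima}

\begin{lemma}\label{lem:tail}
Let $f$ be a real convex function with $\PP(|f(g)|\le K)\ge\eta$, where $\eta\in(0,1)$. Then $\PP(f(g)\le-z)\le Ce^{-cz^2}$ for all $z\ge0$, where $C,c>0$ depend only on $K$ and $\eta$.
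\end{lemma}

\begin{proof}
We may assume $\PP(f(g)\le-K-1)>0$. The function $h(x)=\Phi^{-1}(\PP(f(g)\le x))$ satisfies $h(-K-1)\le\Phi^{-1}(1-\eta)$. Since $\phi\le1$, also $h(K)-h(-K-1)\ge\eta$. By (F1),
\[
h(-z)\le\Phi^{-1}(1-\eta)-\frac{\eta\,(z-K-1)}{2K+1},\qquad z\ge K+1.\qedhere
\]
\end{proof}

The next lemma says that a concentrated maximum of affine functions must draw on many different directions. It is similar in spirit to the Hilbert--Schmidt property of multiplicative chaos kernels in \citet{Shamov}.

\begin{lemma}\label{lem:HS}
Let $y_l(g)=\ip{r_l}{g}+a_l$, $l\in J$, be finitely many affine functions, and put $f_B=\max_{l\in B}y_l$ for $B\subset J$. Suppose that $\PP(|f_J(g)|\le K)\ge\eta$, where $\eta\in(0,1)$. Then there is a probability $q$ on $J$ such that
\begin{enumerate}
\item[(i)] $\HS{\sum_lq(l)\,r_lr_l^{T}}\le C$;
\item[(ii)] $\PP(f_B(g)\le-z)\le Ce^{-cz^2}$ whenever $q(B)\ge1/2$ and $z\ge0$.
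\end{enumerate}
Here $C,c>0$ depend only on $K$ and $\eta$.
\end{lemma}

\begin{proof}
Let $p(l)$ be the probability that $|f_J(g)|\le K$ and $l$ is the first maximizing index. Then $p(J)\ge\eta$, and
\begin{equation}\label{eq:subset}
\PP(|f_B(g)|\le K)\ge p(B)\qquad\text{for all }B\subset J.
\end{equation}
Put $b=\eta^2/4$. Choose $\delta>0$ with $2\delta^{1/4}\le b^2/8$ and $\delta+\sqrt\delta\le\eta/2$. By \eqref{eq:subset} and Lemma \ref{lem:tail}, there is $R=R(K,\eta)>K$ such that
\begin{equation}\label{eq:R}
p(B)\ge\delta\quad\Longrightarrow\quad\PP(f_B(g)\le K-R)<\min(b,\delta^2/3).
\end{equation}

\emph{Step 1: one direction.} Let $|h|\le1$ and $B=\{l:\ip{r_l}{h}\le-R\}$. We claim that $p(B)<\delta$. Otherwise, since $f_B(g+h)\le f_B(g)-R$, the Cauchy--Schwarz inequality gives
\[
\delta^2\le\PP(f_B(g+h)\le K-R)^2\le e^{|h|^2}\,\PP(f_B(g)\le K-R)<\delta^2 .
\]

\emph{Step 2: one quadratic form.} Let $A$ be positive semidefinite with $\HS A\le1$. We show that $\sigma_l^2=\ip{r_l}{Ar_l}$ is bounded on a set of $p$-mass at least $\eta/2$. Let $\zeta\sim N(0,A)$ be independent of $g$. If $A$ has eigenvalues $\lambda_i$, the density of $N(0,I)$ with respect to $N(0,I+A)$ has second moment
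\[
\prod_i\frac{1+\lambda_i}{\sqrt{1+2\lambda_i}}\le\prod_ie^{\lambda_i^2/2}\le2
\]
under the latter law. By Cauchy--Schwarz, $\PP(f_J(g+\zeta)\le K)\ge\eta^2/2=2b$. Hence the event
\[
D=\big\{\PP(f_J(g+\zeta)\le K\mid\zeta)\ge b\big\}
\]
has probability at least $b$. Put $Z_l=\ip{r_l}{\zeta}\sim N(0,\sigma_l^2)$ and $B_\zeta=\{l:Z_l\ge R\}$. Since $f_J(g+\zeta)\ge f_{B_\zeta}(g)+R$, implication \eqref{eq:R} shows that $p(B_\zeta)<\delta$ on $D$. Thus $\sum_lp(l)\PP(D,Z_l\ge R)\le\delta$. Outside a set of indices of $p$-mass at most $\sqrt\delta$, we therefore have $\PP(D,Z_l\ge R)\le\sqrt\delta$, and so
\[
\EE[Z_l^+\mathbf 1_D]\le R+\sigma_l\delta^{1/4}.
\]
The vector $h=\EE[\zeta\mathbf 1_D]$ has norm at most $1$. By Step 1, $\EE[Z_l\mathbf 1_D]>-R$ outside a set of $p$-mass at most $\delta$. Also $\PP(|Z_l|<b\sigma_l/2)\le b/2$, which gives $\EE[|Z_l|\mathbf 1_D]\ge b^2\sigma_l/4$. Since $|Z_l|=2Z_l^+-Z_l$, we get
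\[
b^2\sigma_l/4\le3R+2\delta^{1/4}\sigma_l
\]
on a set $J_A$ with $p(J_A)\ge\eta/2$. So $\sigma_l\le S:=24R/b^2$ on $J_A$.

\emph{Step 3: all quadratic forms.} Consider the compact convex set of measures $q'$ with $0\le q'\le p$ and $q'(J)\ge\eta/2$, and put $A(q')=\sum_lq'(l)r_lr_l^T$. Let $q_0$ minimize $\HS{A(q')}$. By convexity, $\operatorname{tr}(A(q')A(q_0))\ge\HS{A(q_0)}^2$ for every $q'$ in the set. If $A(q_0)\ne0$, apply Step 2 to $A=A(q_0)/\HS{A(q_0)}$ and let $q'$ be the restriction of $p$ to $J_A$. This gives
\[
\HS{A(q_0)}\le\sum_{l\in J_A}p(l)\sigma_l^2\le S^2 .
\]
Thus $q=q_0/q_0(J)$ satisfies (i). If $q(B)\ge1/2$, then $p(B)\ge\eta/4$, so (ii) follows from \eqref{eq:subset} and Lemma \ref{lem:tail}.
\end{proof}

\subsection{Intermediate pairs force correlation between independent copies}

\begin{proposition}\label{prop:key}
Fix $\varepsilon\in(0,1/2)$, $\eta\in(0,1)$ and $K\ge1$. There are $L,c_0,s_0>0$, depending only on these numbers, with the following property. Let $s\ge s_0$. Take finitely many unit vectors $v_i$ and numbers $b_i$ with $|b_i-s|\le K$, and put
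\[
\rho_{ij}=\ip{v_i}{v_j},\qquad x_i(g)=s(\ip{v_i}{g}-b_i),\qquad m_i=\phi(b_i)/s .
\]
Write $i\sim j$ if $\varepsilon\le\rho_{ij}\le1-\varepsilon$. Let $T$ be the event that $x_i\le K$ for all $i$ and $x_i\ge-K$ for at most $e^{2K}$ indices. Suppose that
\[
\sum_im_i\le K,\qquad\PP\big(T\cap\{x_i,x_j\ge-K\text{ for some }i\sim j\}\big)\ge\eta .
\]
Then, for independent standard Gaussian vectors $g$ and $g'$,
\[
\PP\big(x_w(g')\ge-L,\ x_j(g)\ge-L\text{ and }\rho_{wj}\ge s^{-2}\text{ for some }w,j\big)\ge c_0 .
\]
\end{proposition}

\begin{proof}
The constants $C,c>0$ depend only on $\varepsilon,\eta,K$ and may change from line to line. The density of $x_i$ is $m_i\exp(-xb_i/s-x^2/(2s^2))\le m_ie^{K^2/2}e^{-x}$. Hence
\begin{equation}\label{eq:first}
\PP(x_i\ge-a)\le Cm_ie^{a}\qquad\text{for all }a .
\end{equation}

\emph{Step 1: pruning.} For a set $U$ of indices and $j\in U$, define
\[
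E_j(U)=T\cap\{x_j\ge-K\}\cap\{x_l\ge-K\text{ for some }l\in U\text{ with }l\sim j\}.
\]
Start with all indices. As long as some $j\in U$ has $\PP(E_j(U))<\eta m_j/(2K)$, delete it. A deletion reduces $\PP(\bigcup_{i\in U}E_i(U))$ by at most $\PP(E_j(U))$, so the total loss is at most $\eta/2$. The final set $U$ therefore satisfies
\begin{equation}\label{eq:core}
\PP(E_j(U))\ge\frac{\eta m_j}{2K}\quad\text{for all }j\in U,\qquad m(U):=\sum_{j\in U}m_j\ge c,
\end{equation}
where the last bound uses \eqref{eq:first}.

For $j\in U$, let $N(j)=\{l\in U:l\sim j\}$. For $l\in N(j)$, put
\[
y_{jl}=x_l-\rho_{jl}x_j,\qquad r_{jl}=s(v_l-\rho_{jl}v_j).
\]
The residual $y_{jl}$ is affine in $g$ with gradient $r_{jl}$, and the family $(y_{jl})_l$ is independent of $x_j$. On $E_j(U)$ we have $|\max_{l\in N(j)}y_{jl}|\le2K$. By independence, \eqref{eq:first} and \eqref{eq:core},
\[
\PP\Big(\big|\max_{l\in N(j)}y_{jl}\big|\le2K\Big)\ge\frac{\PP(E_j(U))}{\PP(x_j\ge-K)}\ge c .
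\]
Lemma \ref{lem:HS} gives a probability $q_j$ on $N(j)$ such that $A_j=\sum_lq_j(l)r_{jl}r_{jl}^T$ has $\HS{A_j}\le C$, and
\begin{equation}\label{eq:robust}
q_j(B)\ge\tfrac12\quad\Longrightarrow\quad\PP\big(\max_{l\in B}y_{jl}\le-z\big)\le Ce^{-cz^2}\quad(z\ge0).
\end{equation}

\emph{Step 2: few indices are aligned with a given matrix.} We claim that, for positive semidefinite $A$ with $\HS A\le1$,
\begin{equation}\label{eq:few}
m\big(\{w\in U:s^2\ip{v_w}{Av_w}\ge R\}\big)\le Ce^{-R/16},\qquad R\ge0 .
\end{equation}
It suffices to treat large $R$. Let $Q=\ip{g}{Ag}-\operatorname{tr}A$. In terms of the eigenvalues of $A$,
\[
\EE e^{Q/4}=\prod_i(1-\lambda_i/2)^{-1/2}e^{-\lambda_i/4}\le\prod_ie^{\lambda_i^2/8}\le2 .
\]
Take $w\in U$ with $R_w:=s^2\ip{v_w}{Av_w}\ge R$, and condition on $X=\ip{v_w}{g}$. The conditional mean of $Q$ is $(X^2-1)\ip{v_w}{Av_w}$. Its conditional variance is at most
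\[
4X^2|Av_w|^2+2\le4X^2\ip{v_w}{Av_w}+2 .
\]
If $|x_w|\le K$, then $|X-s|\le2K$. For $s_0$ large, the mean is then at least $R_w/2$ and the variance is at most $8R_w+2$. Chebyshev's inequality gives $\PP(Q<R/4\mid X)\le160/R$ on $\{|x_w|\le K\}$. By \eqref{eq:first} and \eqref{eq:core}, for large $R$,
\[
\PP(T,\ x_w\ge-K,\ Q\ge R/4)\ge\frac{\eta m_w}{2K}-\frac{Cm_w}{R}\ge\frac{\eta m_w}{4K}.
\]
By the definition of $T$, the sum of the left side over $w$ is at most $e^{2K}\PP(Q\ge R/4)\le2e^{2K}e^{-R/16}$. This proves \eqref{eq:few}.

\emph{Step 3: good neighbours exist at every depth.} Let $w$ now be a random index in $U$, independent of $g$, with probabilities proportional to $m_w$. For $j\in U$ and an integer $a\ge1$, put
\[
B(w,j,a)=\{l\in N(j):s^2|\rho_{wl}-\rho_{jl}\rho_{wj}|\le a^{2/3}\}.
\]
We have $s^2(\rho_{wl}-\rho_{jl}\rho_{wj})=s\ip{v_w}{r_{jl}}$, whose mean square under $q_j$ is $s^2\ip{v_w}{A_jv_w}$. So $q_j(B(w,j,a))<1/2$ implies $s^2\ip{v_w}{A_jv_w}\ge a^{4/3}/2$. By \eqref{eq:few}, this has probability at most $Ce^{-ca^{4/3}}$. For all other values of $w$ we apply \eqref{eq:robust}. We obtain
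\[
\PP\big(\text{no }l\in B(w,j,a)\text{ has }y_{jl}\ge-a^{2/3}\big)\le Ce^{-ca^{4/3}}.
\]
The event in this display is independent of $x_j$. Let $F_a$ be the event that it occurs for some $j\in U$ with $x_j\ge-2a$. By \eqref{eq:first}, $\PP(F_a)\le Ce^{2a-ca^{4/3}}$. Put
\[
M=2\Big/\min_{\varepsilon\le\rho\le1-\varepsilon}(\rho^{2/3}-\rho)\ \ge2,
\]
and fix an integer $a_*$ with $\varepsilon a_*\ge(2M)^3$ and $\sum_{a\ge a_*}\PP(F_a)\le1/4$. With probability at least $1/2$, no $F_a$ with $a\ge a_*$ occurs and $\ip{v_w}{g}\ge-1$. The next step takes place on this event.

\emph{Step 4: climbing from $w$.} We construct indices $j_\nu\in U$ and numbers $t_\nu>0$ with
\begin{equation}\label{eq:inv}
x_{j_\nu}\ge-t_\nu-Mt_\nu^{2/3},\qquad s^2\rho_{wj_\nu}\ge t_\nu-Mt_\nu^{2/3}.
\end{equation}
Start with $j_0=w$ and $t_0=s^2$. Since $x_w\ge-s^2-(K+1)s$, both \eqref{eq:inv} and $t_0\ge a_*$ hold if $s_0$ is large.

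Suppose that $t_\nu\ge a_*$, and let $a=\lceil t_\nu\rceil$. Then $x_{j_\nu}\ge-2a$. As $F_a$ does not occur, some $l\in B(w,j_\nu,a)$ has $y_{j_\nu l}\ge-a^{2/3}$. Put $j_{\nu+1}=l$, $\rho=\rho_{j_\nu l}$ and $t_{\nu+1}=\rho t_\nu$. Since $a^{2/3}\le2t_\nu^{2/3}$,
\[
x_{j_{\nu+1}}\ge\rho x_{j_\nu}-2t_\nu^{2/3},\qquad
s^2\rho_{wj_{\nu+1}}\ge\rho\,s^2\rho_{wj_\nu}-2t_\nu^{2/3}.
\]
Our choice of $M$ gives $\rho M+2\le M\rho^{2/3}$, so \eqref{eq:inv} holds for $\nu+1$.

The ratios $t_{\nu+1}/t_\nu$ lie in $[\varepsilon,1-\varepsilon]$. Hence the construction stops at some $t_\nu\in[\varepsilon a_*,a_*)$. There $Mt_\nu^{2/3}\le t_\nu/2$, and \eqref{eq:inv} gives $x_{j_\nu}\ge-2a_*$ and $s^2\rho_{wj_\nu}\ge1$.

\emph{Step 5: conclusion.} Put $L=\max(K,2a_*)$. For fixed $w$, let $G_w$ be the event that some $j$ has $x_j(g)\ge-L$ and $\rho_{wj}\ge s^{-2}$. Steps 3 and 4 show that $\sum_{w\in U}m_w\PP(G_w)\ge m(U)/2$. When $g'$ satisfies $T$, at most $e^{2K}$ indices have $x_w(g')\ge-K$. By independence and \eqref{eq:core}, the probability in the proposition is at least
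\[
e^{-2K}\sum_{w\in U}\PP(T,\ x_w\ge-K)\,\PP(G_w)\ge e^{-2K}\,\frac{\eta\,m(U)}{4K}\ge c.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:dich}}

Write $x_i(g)=u(\ip{v_i}{g}-u)$. We take $n$ so large that the factor $1+o(1)$ in \eqref{eq:intensity} is at most $2$. By (F3), the expected number of falsely rejected pairs with $\rho_{ij}\le-\varepsilon$ is at most $n^{2-2/(1-\varepsilon)+o(1)}$, which tends to zero.

Suppose that the theorem fails. Then there are $\eta>0$, $K_0\ge1$ and a sequence of models with $n\to\infty$ such that
\[
\PP\big(\max_ix_i\le K_0,\text{ and }x_i,x_j\ge-K_0\text{ for some }i\sim j\big)\ge4\eta .
\]
Here $i\sim j$ again means $\varepsilon\le\rho_{ij}\le1-\varepsilon$. The restriction on the maximum can be included by enlarging $K_0$, because of \eqref{eq:intensity}.

\emph{Step 1: applying Proposition \ref{prop:key} at every scale.} Fix $s\ge1$. For $u>s$, put $\theta=\sqrt{1-s^2/u^2}$ and write $g=\theta g_0+(s/u)g_1$, with independent standard Gaussian $g_0,g_1$. Then
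\[
x_i(g)=s(\ip{v_i}{g_1}-b_i),\qquad b_i=\frac us\big(u-\theta\ip{v_i}{g_0}\big).
\]
Let $J=\{i:|b_i-s|\le K\}$ and $m_i=\phi(b_i)/s$, where $K>2K_0$ will be chosen shortly. These depend only on $g_0$. We bound three exceptional probabilities.

First, $\ip{v_i}{g_1}=(s/u)X_i+\xi_i$, where $\xi_i\sim N(0,\theta^2)$ is independent of $X_i$. Therefore
\[
b_i-s=\xi_i+sx_i/u^2-x_i/s .
\]
So the probability that some $i\notin J$ has $|x_i|\le K_0$ is at most $2e^{K_0}\PP(|Z|>K-2K_0)$.

Second, the probability that more than $e^{2K}$ indices have $x_i\ge-K$ is at most $2e^{-K}$.

Third, if $s$ is large in terms of $K$, Mills' ratio gives $m_i\le2(1-\Phi(b_i))=2\PP(x_i\ge0\mid g_0)$ for $i\in J$. Hence $\EE\sum_{i\in J}m_i\le2$, and $\PP(\sum_{i\in J}m_i>K)\le2/K$.

Choose $K$, independently of $s$, so that the three bounds sum to at most $2\eta$. Then, with probability at least $\eta$ over $g_0$, the family indexed by $J$ satisfies the hypotheses of Proposition \ref{prop:key} as a function of $g_1$. Let $g'=\theta g_0+(s/u)g_1'$, where $g_1'$ is an independent copy of $g_1$. Put $t=s^2$. The pair $(g,g')$ has the law of $(g,g_r)$ in (F2), with $r=1-t/u^2$. The proposition gives constants $L,c_1,t_0>0$ such that, for every fixed $t\ge t_0$ and all large $n$,
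\begin{equation}\label{eq:slow}
\PP\big(x_w(g')\ge-L,\ x_j(g)\ge-L\text{ and }\rho_{wj}\ge1/t\text{ for some }w,j\big)\ge c_1 .
\end{equation}
The constants $L$ and $c_1$ do not depend on $t$.

\emph{Step 2: the variance diverges.} Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-L-1]$, $0\le\chi'\le1$, and $\chi'=1$ on $[-L,\infty)$. Define
\[
F(g)=\exp\Big(-\sum_i\chi(x_i(g))\Big)\in(0,1].
\]
The function $I_n(t)=u^{-2}\EE\ip{\nabla F(g)}{\nabla F(g')}$ equals
\[
I_n(t)=\EE\Big[F(g)F(g')\sum_{w,j}\chi'(x_w(g'))\,\chi'(x_j(g))\,\rho_{wj}\Big].
\]
By (F2), $I_n\ge0$ and $\int_0^{u^2}I_n(t)\,dt=\operatorname{Var}F(g)\le1$.

Fix $t\ge t_0$ and $\delta\in(0,1)$. For large $n$ we have $r\ge1/2$. By (F3) and \eqref{eq:intensity}, the terms with $-\delta<\rho_{wj}<0$ contribute at most $4\delta e^{2L+2}$ in absolute value. Those with $\rho_{wj}\le-\delta$ contribute at most $n^{2-2/(1-\delta/2)+o(1)}$. As $\delta$ is arbitrary, the total contribution of the negative terms tends to zero.

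By \eqref{eq:intensity}, $\EE\sum_i\chi(x_i)\le2e^{L+1}$. Markov's inequality gives $c_2>0$, depending only on $L$ and $c_1$, with $\PP(F(g)F(g')<c_2)\le c_1/2$. By \eqref{eq:slow}, the positive terms contribute at least $c_1c_2/(2t)$. Fatou's lemma now yields
\[
1\ge\int_{t_0}^\infty\liminf_{n}I_n(t)\,dt\ge\int_{t_0}^\infty\frac{c_1c_2}{2t}\,dt=\infty,
\]
a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:cox}}

By \eqref{eq:intensity} and the compactness of $\KK$, the sequence $\Xi_n$ is tight. Pass to a subsequence with $\Xi_n\to\Xi$ in distribution. The first coordinates of $\Xi$ have intensity at most $e^{-x}dx$, and none equals $+\infty$.

Fix a level $-K$. By Theorem \ref{thm:dich}, there are $\varepsilon_n\to0$ such that, with probability tending to one, all pairs in $\{i:x_i\ge-K\}$ have $|\rho_{ij}|<\varepsilon_n$ or $\rho_{ij}>1-\varepsilon_n$. The second relation is then transitive on this set, because $\rho_{ij},\rho_{jl}>1-\varepsilon_n$ implies $\rho_{il}>1-4\varepsilon_n$. Call its classes \emph{clusters}. Each cluster contains exactly one lead $i$, and the values of its members are the numbers $x_i-\kappa^i_m$ that are at least $-K$.

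\emph{Step 1: invariance under displacement.} Fix $s>0$ and an integer $d\ge1$. With $\theta$ as before, put $g^{(l)}=\theta g_0+(s/u)g_l$ for $l=1,\dots,d$, where $g_0,\dots,g_d$ are independent. Then
\begin{equation}\label{eq:move}
x_i(g^{(l)})=\theta x_i(g_0)-\frac{s^2}{1+\theta}+s\ip{v_i}{g_l}.
\end{equation}
Let $\Xi^{s,l}$ be obtained from $\Xi$ by adding an $N(-s^2/2,s^2)$ variable to the first coordinate of each point, independently over points and over $l$. We claim that
\begin{equation}\label{eq:joint}
\big(\Xi_n(g^{(l)})\big)_{l\le d}\xrightarrow{\ d\ }\big(\Xi^{s,l}\big)_{l\le d}.
\end{equation}

By uniform approximation, it suffices to use continuous test functions that vanish for $x\le-R$ and depend on $\kappa$ only through $(\min(\kappa_m,R))_{m\le R}$, for some $R$. Such functions involve only indices with values at least $-K$, where $K=2R$. The pair $(g_0,g^{(l)})$ is exchangeable, so \eqref{eq:intensity} and \eqref{eq:move} give
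\[
\PP\big(x_i(g^{(l)})\ge-K\text{ and }x_i(g_0)<-K'\text{ for some }i\big)\le2e^K\,\PP(sZ<K+s^2-K').
\]
This tends to zero as $K'\to\infty$. We may therefore keep only the indices in $S=\{i:x_i(g_0)\ge-K'\}$. The corresponding truncation of $\Xi^{s,l}$ also has vanishing effect as $K'\to\infty$, since that process has finitely many points above $-K$.

The set $S$ has tight cardinality, its values $x_i(g_0)$ are tight, and it is independent of $g_1,\dots,g_d$. Given $g_0$, the covariance of $\ip{v_i}{g_l}$ and $\ip{v_j}{g_l}$ is $\rho_{ij}$. This is within $\varepsilon_n$ of $1$ inside a cluster of $S$, and within $\varepsilon_n$ of $0$ between clusters. By \eqref{eq:move}, in the limit each cluster is translated rigidly by its own independent $N(-s^2/2,s^2)$ variable. Letting $n\to\infty$ and then $K'\to\infty$ proves \eqref{eq:joint}. In particular, $\Xi^{s,1}$ has the law of $\Xi$ for every $s$.

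\emph{Step 2: the limit is a Cox process.} This is a version of the theorem of \citet{Liggett}. The intensity bound allows a direct proof. The displacement density $p_s(x,y)=s^{-1}\phi((y-x+s^2/2)/s)$ satisfies $e^{-x}p_s(x,y)=e^{-y}p_s(y,x)$. Define
\[
\Lambda_s=\sum_{(x,\kappa)\in\Xi}p_s(x,0)\,\delta_\kappa .
\]
Then $\EE\Lambda_s(\KK)\le1$. So $\Lambda_s$ converges in distribution to some $\Lambda$ along a sequence $s\to\infty$. Moreover,
\begin{equation}\label{eq:tv}
\int e^{-x}\big|p_s(x,y)-e^{-y}p_s(x,0)\big|\,dx
=e^{-y}\int|p_s(y,x)-p_s(0,x)|\,dx\le\frac{|y|e^{-y}}{s}.
\end{equation}
Let $f_1,\dots,f_d\ge0$ be continuous with compact support in $\RR\times\KK$. Put $h_l=1-e^{-f_l}$ and $P_sh_l(x,\kappa)=\int p_s(x,y)h_l(y,\kappa)\,dy$. Then
\[
\EE\exp\Big(-\sum_l\int f_l\,d\Xi^{s,l}\Big)=\EE\prod_l\prod_{(x,\kappa)\in\Xi}\big(1-P_sh_l(x,\kappa)\big).
\]
We have $\sup P_sh_l=O(1/s)$ and $\EE\int P_sh_l\,d\Xi=O(1)$. By \eqref{eq:tv},
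\[
\EE\Big|\int P_sh_l\,d\Xi-\iint h_l(y,\kappa)e^{-y}\,dy\,\Lambda_s(d\kappa)\Big|=O(1/s).
\]
Hence, along the chosen sequence,
\begin{equation}\label{eq:laplace}
\EE\exp\Big(-\sum_l\int f_l\,d\Xi^{s,l}\Big)\longrightarrow
\EE\exp\Big(-\sum_l\iint h_l(y,\kappa)e^{-y}\,dy\,\Lambda(d\kappa)\Big).
\end{equation}
For $d=1$, the left side is the Laplace functional of $\Xi$ for every $s$. So $\Xi$ has the stated law.

\emph{Step 3: proof of (a).} Let $D_{n,m}$ be the number of clusters with at least $m$ falsely rejected members. The variables $D_{n,m}$ converge jointly to
\[
D_m=\#\{(x,\kappa)\in\Xi:x-\kappa_m>-\log\tau\},
\]
because $\Xi$ almost surely has no point on the boundaries of these sets. With probability tending to one, $V_n(\tau)=\sum_mD_{n,m}$. The terms with $m>m_0$ vanish unless $V_n(\tau)>m_0$, which has probability at most $\tau/m_0$. Thus $V_n(\tau)\to\sum_mD_m$ in distribution. Fatou's lemma gives
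\[
\tau\sum_m\EE\int e^{-\kappa_m}\,d\Lambda=\sum_m\EE D_m\le\tau .
\]
In particular, almost surely $\kappa_m\to\infty$ for $\Lambda$-almost every $\kappa$. It follows that $W=\sum_mW_m$ and $\EE\sum_mmW_m\le1$. The variables $N_m=D_m-D_{m+1}$ count the points of $\Xi$ in disjoint sets of intensities $\tau W_m$. Finally, $\sum_mD_m=\sum_mmN_m$ and $D_1=\sum_mN_m$.

\emph{Step 4: proof of (b).} Say that a law on $[-\infty,\infty)$ has property (E) if its distribution function $G$ satisfies
\[
G(\lambda a+(1-\lambda)b)\ge\Phi\big(\lambda\Phi^{-1}(G(a))+(1-\lambda)\Phi^{-1}(G(b))\big)
\]
for all real $a<b$ with $G(a)>0$ and all $\lambda\in(0,1)$. This property passes to weak limits: first at continuity points, and then everywhere by right continuity.

The average $d^{-1}\sum_{l\le d}\max_ix_i(g^{(l)})$ is a convex function of $(g_0,\dots,g_d)$, so its law has (E) by (F1). Let $n\to\infty$ and then $s\to\infty$, using \eqref{eq:joint} and \eqref{eq:laplace}. The maxima converge as well, since the intensity bound controls their upper tails. The limit is $\log W+d^{-1}\sum_{l\le d}Y_l$, where the $Y_l$ are standard Gumbel variables, independent of each other and of $W$. Letting $d\to\infty$ and subtracting $\EE Y_1$ shows that $\log W$ has (E).

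Let $G$ be its distribution function. If $G(b)=1$ for some real $b$, then (E) forces $G$ to take only the values $0$ and $1$. So $W$ is constant, and (b) holds. Otherwise $\Phi^{-1}\circ G$ is concave, nondecreasing, never equal to $+\infty$, and unbounded above. It must then tend to $-\infty$ at $-\infty$, so $W>0$ almost surely. Its generalized inverse $\psi$ is finite, convex and nondecreasing, and $\psi(Z)$ has distribution function $G$.\qed

\section{Proofs of the results in Section \ref{sec4}}

\subsection{Proof of Theorem \ref{thm:worst}}

Example \ref{ex:factor} gives the lower bound. For the upper bound, take models approaching the limit superior and pass to a subsequence as in Theorem \ref{thm:cox}. The probability of at least $k$ falsely rejected leads tends to $\EE H_k(\tau W)$. On $\mathcal C_n(\gamma)$, every null is a lead. By Theorem \ref{thm:cox}(b), it remains to show that
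\begin{equation}\label{eq:extremal}
\EE H_k(e^{\psi(Z)})\le\Psi_k(\tau)\quad\text{for all convex nondecreasing $\psi$ with }\EE e^{\psi(Z)}\le\tau .
\end{equation}
For $k=1$ this is Jensen's inequality, so let $k\ge2$. Replacing $\psi(z)$ by $(1-\delta)\psi(z)+\delta(z-1/2+\log\tau)$ preserves the constraint, by H\"older's inequality. Since we can then let $\delta\to0$, we may assume that $\psi$ is an increasing bijection of $\RR$. We may also assume that it is not affine.

The derivative $H_k'(\lambda)=e^{-\lambda}\lambda^{k-1}/(k-1)!$ increases on $(0,k-1)$, decreases afterwards, and vanishes at both ends. For $0<c<H_k'(k-1)$, let $\lambda_1<\lambda_2$ solve $H_k'(\lambda)=c$, and put $z_i=\psi^{-1}(\log\lambda_i)$. Let $\ell_c$ be the affine function that agrees with $\psi$ at $z_1$ and $z_2$. It is increasing and depends continuously on $c$.

As $c\uparrow H_k'(k-1)$, a subsequence of the $\ell_c$ converges to a supporting line of $\psi$. So $\EE e^{\ell_c(Z)}<\EE e^{\psi(Z)}$ for some $c$. As $c\downarrow0$, we have $z_1\to-\infty$ and $z_2\to\infty$. Since $\psi$ is not affine, there is $a$ such that $\psi(z)-az\to\infty$ at both ends. Hence $\ell_c(0)\ge\min_i(\psi(z_i)-az_i)\to\infty$, and $\EE e^{\ell_c(Z)}\to\infty$. We can therefore choose $c$ with $\EE e^{\ell_c(Z)}=\EE e^{\psi(Z)}$.

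The function $H_k(\lambda)-c\lambda$ decreases on $(0,\lambda_1]$, increases on $[\lambda_1,\lambda_2]$ and decreases on $[\lambda_2,\infty)$. For every $z$, the numbers $e^{\psi(z)}$ and $e^{\ell_c(z)}$ lie in the same one of these intervals. Also $\psi\le\ell_c$ on $[z_1,z_2]$ and $\psi\ge\ell_c$ elsewhere. Thus
\[
H_k(e^{\psi(z)})-ce^{\psi(z)}\le H_k(e^{\ell_c(z)})-ce^{\ell_c(z)}\qquad\text{for all }z .
\]
Taking expectations gives $\EE H_k(e^{\psi(Z)})\le\EE H_k(e^{\ell_c(Z)})$. The variable $e^{\ell_c(Z)}$ is lognormal with mean at most $\tau$, so \eqref{eq:extremal} follows.\qed

\subsection{Proof of Proposition \ref{prop:gain}}

Since $H_k(\lambda)\le\lambda/C_k$, we have $\Psi_k(\tau)\le\tau/C_k$. Markov's inequality gives $C_k\ge k$.

For the asymptotics, put $\ell=\log(1/\tau)$ and $J(a)=e^{-a}H_k(e^a)$. Then $J(a)\le e^a$, and integration by parts gives $\int J(a)\,da=1/(k-1)$. For $\sigma>0$, exponential tilting yields
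\[
\EE H_k(\tau e^{\sigma Z-\sigma^2/2})=\tau\int J(a)\,\frac1\sigma\,\phi\Big(\frac{a+\ell}{\sigma}-\frac\sigma2\Big)\,da .
\]
For $\sigma=\sqrt{2\ell}$, dominated convergence shows that the integral is asymptotic to $(4\pi\ell)^{-1/2}/(k-1)$ as $\ell\to\infty$.

For the matching upper bound, the range $a<-\ell/2$ contributes at most $e^{-\ell/2}$ for every $\sigma$. For $y>0$, the function $\sigma^{-1}\phi(y/\sigma-\sigma/2)$ is largest when $\sigma^2=2(\sqrt{1+y^2}-1)$. Its maximum is therefore at most $(1+o(1))(4\pi y)^{-1/2}$ as $y\to\infty$. Dominated convergence on $a\ge-\ell/2$ now gives
\[
\Psi_k(\tau)\sim\frac{\tau}{2(k-1)\sqrt{\pi\log(1/\tau)}}\qquad\text{as }\tau\to0 .
\]
Inverting this relation completes the proof.\qed

\section{Proof of the result in Section \ref{sec5}}

Apply Theorems \ref{thm:dich}, \ref{thm:cox} and \ref{thm:worst}, with $n$ replaced by $2n$, to the null statistics $X_i$ and $-X_i$, $i\in\mathcal I_0$. For large $n$ the cutoff is positive, so the one-sided count for this family is $V_n^{BS}(\tau)$. If $\Sigma_n\in\mathcal C_n^{BS}(\gamma)$, all its off-diagonal correlations are at most $\gamma$. This proves every assertion of Theorem \ref{thm:bs} except the lower bound in the final limit.

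For the lower bound, fix $\sigma\ge0$ and $d\ge1$, and define $\beta\ge0$ by $d\beta^4=2\sigma^2$. In Example \ref{ex:factor}, take $a_i\in\{-\beta,\beta\}^d$ with $\nu$ uniform on this set. For large $n$ the matrix belongs to $\mathcal C_n^{BS}(\gamma)$. The count $V_n^{BS}(\tau)$ has a mixed Poisson limit with
\[
W^{(d)}=\prod_{l=1}^de^{-\beta^2/2}\cosh(\beta Z_l),
\]
where the $Z_l$ are independent standard Normal variables. Since $\log\cosh y=y^2/2-y^4/12+O(y^6)$,
\[
\log W^{(d)}=\frac{\beta^2}{2}\sum_{l\le d}(Z_l^2-1)-\frac{\beta^4}{12}\sum_{l\le d}Z_l^4+o_{\PP}(1)
\xrightarrow{\ d\ }\sigma Z-\frac{\sigma^2}{2}\qquad\text{as }d\to\infty .
\]
Hence $\EE H_k(\tau W^{(d)})\to\EE H_k(\tau e^{\sigma Z-\sigma^2/2})$. Maximizing over $\sigma$ gives the lower bound $\Psi_k(\tau)$.\qed

\end{document}
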